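# Exact trust-region updates do not improve the worst-case complexity of forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the worst-case complexity of Newton-type methods for nonconvex optimization with bound constraints. Forward-backward splitting reduces the fixed-point residual to $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, and schemes such as PANTR add trust-region steps in order to do better. We prove that $\Omega(\varepsilon^{-2})$ iterations remain necessary, even for quadratic costs. The bound holds for randomized methods, in exact arithmetic and in polynomial dimension. It persists when every iteration solves polynomially many Newton systems, eigenvalue problems and nonconvex trust-region subproblems exactly. Thus the $O(\varepsilon^{-3/2})$ complexity of unconstrained trust-region methods cannot be carried over to bound constraints by any active-set, semismooth Newton or interior point scheme built on such subproblems. Finally, we extend the result to augmented Lagrangian inner problems and $\ell_1$-regularization.

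## I. Introduction

### A. Background and motivation

Nonconvex problems with bound constraints are central to nonlinear model predictive control, where they arise directly or as inner problems of an augmented Lagrangian method (ALM). The basic algorithm for them is forward-backward splitting (FBS). For a cost with an $L$-Lipschitz gradient and initial optimality gap $\Delta$, it reduces the fixed-point residual to $\varepsilon$ in $O(L\Delta/\varepsilon^2)$ iterations [1].

Practical solvers interleave FBS with faster steps. PANOC [2] uses quasi-Newton directions. PANTR, due to Bodard, Pas and Patrinos [3], estimates the active set by a forward-backward step and then solves a trust-region (TR) subproblem with the exact Hessian in the free variables. Its convergence proof counts only the decrease made by the forward-backward step, and so yields the same bound as FBS. Can the TR step, in this or in any other arrangement, provably contribute more?

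Without constraints it can. If the Hessian is Lipschitz, then $O(\varepsilon^{-3/2})$ cubic or TR subproblems suffice [4], [5], and so do $\tilde O(\varepsilon^{-7/4})$ gradients and Hessian-vector products [6]. Lower bounds with these exponents appear in [7]–[9].

With bound constraints, the known improvements each have a price. The method of [10] needs $O(\varepsilon^{-3/2})$ iterations but keeps all constraints in its subproblem, and finding a stationary point of a box-constrained quadratic is already CLS-complete [11]. The active-set bound of [12] carries a factor equal to the dimension. The projected Newton-CG method of [13] relaxes the stopping criterion, allowing multipliers to have the wrong sign by $\varepsilon^{3/4}$; see also [14] for $\ell_1$-regularization.

Existing lower bounds do not decide whether such a price is necessary. The recent $\Omega(\varepsilon^{-2})$ barrier of [15] concerns deterministic methods with derivative and proximal oracles. An oracle that returns the Hessian reveals a quadratic cost in one call. On the other hand, a lower bound on gradient evaluations says little about exact subproblem solves, since one solve may be worth as many gradients as there are variables. We therefore count the subproblems themselves, as is customary for linear systems in interior point theory [16].

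### B. Contributions

Our contributions are as follows.

(*i*) We introduce an oracle that covers exact Newton, eigenvalue, TR and cubic subproblems, on arbitrary subspaces and in arbitrary metrics. A query of *width* $\ell$ may use the Hessian $\ell$ times and involve $\ell$ nonlinear constraints.

(*ii*) We prove that every randomized method needs $\Omega(N)$ queries, where $N=L\Delta/\varepsilon^2$, on bound-constrained quadratic programs of dimension $n\ge C\ell N^2\log n$ (Theorem 1). Hence FBS and PANTR are worst-case optimal in this model.

(*iii*) We show that, for fixed $N$, this remains true up to a width of order $n/\log n$, whereas a single query of width $n$ reveals the whole problem.

(*iv*) We deduce the same bound for ALM inner problems and for $\ell_1$-regularized problems with a Lipschitz Hessian.

The proof borrows the chain structure of [7], the use of planted Gaussian matrices in query complexity from [17], the second-moment method for sparse spikes as in [18], and the coarea argument on a solution manifold from [19, Ch. 13]. The main new difficulty is that an exact solution depends on the entire hidden matrix. Lemmas 2–4 address it.

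### Notation

By $\|\cdot\|$ we denote the Euclidean norm of a vector and the spectral norm of a matrix. Tuples of matrices carry the Frobenius inner product and norm. We write $P^\perp=I-P$ for an orthogonal projector $P$, $\mathbf 1$ for the all-ones vector, and $x_\pm$ for positive and negative parts. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

## II. Problem statement and preliminaries

Given $L,\Delta,\varepsilon>0$, consider

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x)=f(x)+g(x),\qquad f(x)=\tfrac12\langle x,Hx\rangle+\langle a,x\rangle,\quad g(x)=\sum_{i}h(x_i),\tag{P}$$

where $H$ is symmetric, $\|H\|\le L$ and $\varphi(0)-\inf\varphi\le\Delta$. Only $H$ is unknown to the method.

**Assumption 1.** The function $h:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, vanishes on $[0,\varepsilon/L]$, and satisfies $h(t)\ge Lt^2$ for $t<0$.

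The main example is the indicator of $[0,\bar u]$ with $\varepsilon/L\le\bar u\le+\infty$.

### A. Forward-backward schemes

For $0<\gamma\le1/L$, the forward-backward step and the fixed-point residual are

$$\bar x=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)),\qquad R_\gamma(x)=(x-\bar x)/\gamma .$$

With $\gamma=1/L$, each step decreases $\varphi$ by at least $\|R_\gamma(x)\|^2/(2L)$ [1, Ch. 10]. Hence $\lceil2L\Delta/\varepsilon^2\rceil$ steps produce a point with $\|R_\gamma(x)\|\le\varepsilon$. We prove the lower bound for a weaker requirement that does not depend on the splitting.

**Definition 1 (Stationarity).** A point $x$ is *$\varepsilon$-stationary* if some $\bar x$ satisfies $\|x-\bar x\|\le\varepsilon/L$ and $\operatorname{dist}(0,\partial\varphi(\bar x))\le2\varepsilon$.

Since $R_\gamma(x)+\nabla f(\bar x)-\nabla f(x)\in\partial\varphi(\bar x)$, every point with $\|R_\gamma(x)\|\le\varepsilon$ is $\varepsilon$-stationary.

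### B. Trust-region and Newton oracles

**Definition 2 (Query).** A *query of width $\ell$* is a system in unknowns $w\in\mathbb R^d$ and $\mu\in\mathbb R^\ell$, with $d\le n^3$, of the form

$$\Big(M_0+\sum_{i=1}^\ell\mu_iM_i+\sum_{i=1}^\ell U_iHV_i\Big)w=b,\qquad q_1(w,\mu)=\dots=q_\ell(w,\mu)=0.\tag{1}$$

The method chooses $M_i\in\mathbb R^{d\times d}$, $U_i,V_i^\top\in\mathbb R^{d\times n}$, $b\in\mathbb R^d$, and polynomials $q_i$ of degree at most two. A solution is *regular* if the Jacobian of (1) with respect to $(w,\mu)$ is nonsingular there. The oracle returns a regular solution exactly, or the symbol $\bot$.

A *method* chooses each query, and finally its output, as a Borel function of a random seed and the earlier answers. Its computation is unrestricted. Our lower bound holds however the oracle selects its answer, even if it uses full knowledge of $H$ to help the method. In particular, it may select a global minimizer among the regular stationary points of a subproblem.

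The model contains the following operations.

- **Gradients and Krylov spaces.** The equations $w_0=r$ and $w_i=UHVw_{i-1}$ for $i\le\ell$ return a Krylov sequence. This covers gradients and $\ell$ steps of preconditioned or truncated conjugate gradients.
- **Newton systems.** Taking $q_i=\mu_i$ gives linear systems, including reduced, regularized and primal-dual ones. They may be indefinite and arbitrarily ill-conditioned.
- **TR subproblems.** For an index set $\mathcal J$, the stationary points on the boundary of the trust region solve $(H_{\mathcal{JJ}}+\mu I)w=b$ and $\|w\|^2=\delta^2$. Interior ones solve a Newton system. Taking $b=0$ gives eigenvectors, and replacing $\delta^2$ by a multiple of $\mu^2$ gives cubic regularization.
- **Constrained subproblems.** Adding a variable $w_0=1$ lets $b$ depend on $\mu$. This covers the KKT system of a nonconvex quadratic model in which $\ell$ bounds are kept as inequalities, on any subspace.

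An iteration of PANTR thus takes a constant number of queries.

Some restriction such as regularity is unavoidable, because a choice from a continuum of solutions could encode all of $H$. The restriction is mild. By Sard's theorem, after an arbitrarily small Gaussian perturbation of $b$ and of the constant terms of the $q_i$, all solutions are almost surely regular.

### C. Auxiliary results

We use the following published facts, together with the dimension theory of semialgebraic sets [20].

**(F1) Hypercontractivity** [21, Chs. 9, 11]. Let $D$ be a polynomial of degree at most $\delta$ in a standard Gaussian vector $Z$. Then $\|D(Z)\|_{L^q}\le(q-1)^{\delta/2}\|D(Z)\|_{L^2}$ for $q\ge2$, and $\|D(Z)\|_{L^2}\le e^\delta\|D(Z)\|_{L^1}$.

Write $\mathbb E D(Z+z)^2=\mathbb E[D(Z)^2e^{\langle z,Z\rangle-\|z\|^2/2}]$ and apply Hölder's inequality with exponent $1+\|z\|^2$ on the first factor. Then (F1) gives

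$$\|D(Z+z)\|_{L^2}\le2(4+4\|z\|)^\delta\,\|D(Z)\|_{L^1}.\tag{2}$$

**(F2) Concentration** [22], [23]. A 1-Lipschitz function of an $\mathcal N(0,I/m)$ vector deviates from its median by more than $s$ with probability at most $2e^{-ms^2/2}$. For a convex 1-Lipschitz function of independent random vectors, each confined to a set of diameter $\delta$, the bound is $4e^{-s^2/(4\delta^2)}$. An $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has norm above $3$ with probability at most $e^{-m/2}$.

**(F3) Sign patterns** [24]. Any $s$ polynomials of degree at most $\delta$ in $r$ real variables realize at most $(Cs\delta)^r$ sign patterns.

**(F4) Multihomogeneous Bézout bound** [25]. A system of $d$ equations of bidegree at most $(1,1)$ and $\ell$ equations of bidegree at most $(2,2)$ on $\mathbb C^d\times\mathbb C^\ell$ has at most $2^\ell\binom{d+\ell}{\ell}$ isolated solutions. Hence (1) has $n^{O(\ell)}$ regular solutions.

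## III. The lower bound

The starting point is the chain $-\alpha_1-\sum_j\alpha_j\alpha_{j+1}$ on $[0,1]^T$. Its residual is at least a constant until every coordinate reaches $1/2$. Started at zero, PANTR enlarges the support by at most two coordinates per iteration, however its subproblems are solved. Other methods, however, can jump to the solution at once.

We therefore hide each coordinate of the chain as a sparse direction in Gaussian noise. We then describe the law of exact answers, and show that one query raises the overlap with a hidden direction to at most a small constant. Finally, we show that a long run of such overlaps must be much smaller in its middle. Together, these facts limit each query to a constant number of links.

### A. Hard instances

Let $p$ be a sufficiently large absolute integer, and put $\lambda=p^{-2/5}$. The variable consists of $T$ *layers* $x_1,\dots,x_T\in\mathbb R^m$. Each layer is divided into $k$ *groups* of $p$ coordinates, so $m=kp$. Until §III-E we assume

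$$Tm\le n,\qquad m\ge C\ell T\log n,\tag{3}$$

with $C$ sufficiently large, and we use the normalized parameters

$$L_0=2p^2,\qquad\Delta_0=pTk,\qquad\varepsilon_0=\lambda\sqrt k/40 .$$

In these units we assume that $h\ge0$ is convex and lower semicontinuous, vanishes on $[0,1]$, and satisfies $h(t)\ge L_0t^2$ for $t<0$.

Let $\mathcal X\subset\mathbb R^m$ be the product of the unit simplices of the groups. Fix a vertex $\xi_1$ of $\mathcal X$, draw vertices $\xi_2,\dots,\xi_T$ independently and uniformly, and set

$$v_j=(\xi_j-\mathbf 1/p)/\sqrt k .$$

Then $\|v_j\|^2=1-1/p$, and $\mathbb E\,v_jv_j^\top\preceq I/m$ for $j\ge2$. Let $G_1,\dots,G_{T-1}$ be independent $m\times m$ matrices with independent $\mathcal N(0,1/m)$ entries, and put $B_j=G_j+\lambda v_jv_{j+1}^\top$. Define

$$\varphi(x)=\sum_{j=1}^T\psi(x_j)-\sum_{j=1}^{T-1}\langle x_j,B_jx_{j+1}\rangle-\lambda\sqrt k\,\langle v_1,x_1\rangle,\tag{4}$$

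where

$$\psi(y)=\frac p2\sum_{\text{groups }\mathcal I}(\mathbf 1^\top y_{\mathcal I}-1)^2+\sum_ih(y_i).$$

Up to an additive constant, this has the form (P) with a deterministic linear term.

**Lemma 1 (Stationary points).** On an event of probability at least $1/2$, we have $\|H\|\le L_0$ and $\varphi(0)-\inf\varphi\le\Delta_0$, and every $\varepsilon_0$-stationary point satisfies $\langle v_j,x_j\rangle>\|x_j\|/4$ for all $j$.

*Proof.* Consider the event that, for all $j$,

$$\|G_j\|\le3,\qquad|\langle y,G_jy'\rangle|\le\lambda k/100\quad\text{for all }y,y'\in\mathcal X.\tag{5}$$

It suffices to check the second condition at the $p^{2k}$ pairs of vertices, where the form has law $\mathcal N(0,k^2/m)$. For each $j$ it fails with probability at most $2p^{2k}\exp(-kp^{1/5}/20000)\le e^{-k}$. By (F2) and (3), the event has probability at least $1/2$. On it, $\|B_j\|\le4$ and $\|H\|\le p^2+8\le L_0$.

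For $y\in\mathbb R^p$, normalizing $y_+$ shows that the distance from $y$ to the simplex is at most $\|y_-\|+|\mathbf 1^\top y_+-1|\le|\mathbf 1^\top y-1|+2\sqrt p\,\|y_-\|$. The same bound holds if $y_+=0$. Consequently,

$$\psi\ge\tfrac p4\operatorname{dist}(\cdot,\mathcal X)^2,\qquad\psi=0\ \text{ on }\mathcal X.\tag{6}$$

Since $\|x_j\|\le\sqrt k+\operatorname{dist}(x_j,\mathcal X)$, it follows that

$$\varphi(x)\ge\sum_j(p/4-9)\operatorname{dist}(x_j,\mathcal X)^2-10Tk\ge-10Tk.$$

Also $\varphi(0)=pTk/2$, which proves the bound on the gap.

Now let $e\in\partial\varphi(x)$ with $\|e\|\le2\varepsilon_0$. Define $F_j(x)=B_{j-1}^\top x_{j-1}+B_jx_{j+1}$, replacing the first term by $\lambda\sqrt k\,v_1$ for $j=1$ and omitting the second for $j=T$. Then $e_j+F_j(x)\in\partial\psi(x_j)$, so

$$\psi(x_j)+\langle e_j+F_j(x),\,y-x_j\rangle\le0\qquad\text{for all }y\in\mathcal X.\tag{7}$$

Let $\tilde x_j$ be the projection of $x_j$ onto $\mathcal X$, and let $r=\max_j\|x_j-\tilde x_j\|$. At a maximizing index, (6) and (7) with $y=\tilde x_j$ give $\frac p4r^2\le(9\sqrt k+8r)r$. Hence $r\le40\sqrt k/p$.

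Put $\alpha_j=\langle v_j,\tilde x_j\rangle/\sqrt k\ge-1/p$, with $\alpha_0=1$ and $\alpha_{T+1}=0$. Suppose that $j\le T$ is the first index with $\alpha_j<1/2$. By (5), and because $p$ is large,

$$\langle F_j(x),\xi_j-x_j\rangle\ge\lambda k(\alpha_{j-1}+\alpha_{j+1})\big(1-\tfrac1p-\alpha_j\big)-\tfrac{4}{100}\lambda k-32r\sqrt k\ge\tfrac15\lambda k.$$

However, (7) with $y=\xi_j$ bounds the left side by $3\sqrt k\,\|e\|\le\frac3{20}\lambda k$. Thus $\alpha_j\ge1/2$ for all $j\le T$.

If $\|x'-x\|\le\varepsilon_0/L_0$, then $\|x'_j-\tilde x_j\|\le41\sqrt k/p$. Since $\|\tilde x_j\|\le\sqrt k$, we obtain $\langle v_j,x'_j\rangle>\|x'_j\|/4$. ∎

### B. The law of exact answers

Fix the seed of the method. Write $B=(B_1,\dots,B_{T-1})\in\mathcal B=(\mathbb R^{m\times m})^{T-1}$, and let $\widehat B$ be the symmetric matrix with superdiagonal blocks $B_j$. The matrix $H+\widehat B$ is deterministic. After modifying $M_0$ and the $U_i$, we may therefore replace $H$ by $\widehat B$ in (1).

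A *transcript* $\tau$ of length $t\le T$ lists $t$ answers. With each answer $(w,\mu)$ it also records the products $B_jy_{j+1}$ and $B_j^\top y_j$, for all $j$ and all $y\in\{V_1w,\dots,V_\ell w\}$. Let $\mathcal T_t(B)$ be the set of transcripts that can occur for $B$ under some selection of answers, with $\bot$ always allowed. By (F4),

$$|\mathcal T_t(B)|\le n^{O(\ell T)}.\tag{8}$$

Let $P_j$ project onto the span of the $j$th layers of all vectors $V_iw$ in $\tau$. Its rank is at most $\ell t$. We measure progress by the *overlaps*

$$s_j=\|P_jv_j\|^2 .$$

Define an orthogonal projector $\Pi_\tau$ on $\mathcal B$ by $(\Pi_\tau B)_j=B_j-P_j^\perp B_jP_{j+1}^\perp$. The recorded products specify exactly $\Pi_\tau B$. They thus confine $B$ to an affine space $\mathcal F_\tau$ parallel to $\ker\Pi_\tau$.

For matrix-vector queries, the conditional law of $B$ on $\mathcal F_\tau$ would be Gaussian. For exact solves it is not, but the correction is a polynomial of a special form.

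**Lemma 2 (Disintegration).** There are a measure $\nu_t$ on transcripts and polynomials $D_\tau$ such that, for every Borel function $\Phi\ge0$,

$$\int_{\mathcal B}\sum_{\tau\in\mathcal T_t(B)}\Phi(\tau,B)\,dB=\int\!\!\int_{\mathcal F_\tau}\Phi(\tau,B)\,|D_\tau(B)|\,dB\;\nu_t(d\tau).$$

Each $D_\tau$ is a product of at most $t$ determinants of matrices of the form $M'+\sum_{i\le\ell}U_i'\widehat BV_i'$.

*Proof.* We use induction on $t$, the case $t=0$ being trivial. It suffices to prove the formula for one fixed query on a fixed affine space $\mathcal F=\mathcal F_\tau$, and then to apply it to the integrand $\Phi|D_\tau|$. The answer $\bot$ contributes a unit point mass and no new factor.

Write the query as $\Psi(B,\omega)=0$ with $\omega=(w,\mu)$, and let $J=\partial_\omega\Psi$. The map $\Psi$ is affine in $B$, so its derivative $A_\omega$ along $\mathcal F$ depends only on $\omega$. Consider the semialgebraic manifold

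$$\mathcal M=\{(B,\omega):B\in\mathcal F,\ \Psi(B,\omega)=0,\ \det J(B,\omega)\ne0\}.$$

Its projection to $\mathcal F$ is a local diffeomorphism. With the pulled-back metric, integration over $\mathcal M$ amounts to summing over regular solutions and integrating over $\mathcal F$. In these coordinates, the map $\operatorname{pr}(B,\omega)=\omega$ has derivative $-J^{-1}A_\omega$.

Let $\mathcal M_r$ be the interior in $\mathcal M$ of the set where $\operatorname{rank}A_\omega=r$. The complement $\mathcal M'$ of $\bigcup_r\mathcal M_r$ has dimension below $\dim\mathcal F$. If $\mathcal M_r$ is nonempty, then $\operatorname{pr}(\mathcal M_r)$ is semialgebraic of dimension $r$, by the rank theorem. For $\omega$ in this image, the affine space

$$\mathcal F_\omega=\{B\in\mathcal F:\Psi(B,\omega)=0\}$$

has dimension $\dim\mathcal F-r$, and $\det J(\cdot,\omega)$ is a nonzero polynomial on it. Moreover, $\mathcal M'$ has fibers of dimension $\dim\mathcal F-r$ only over a set of dimension below $r$.

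We can therefore remove from $\operatorname{pr}(\mathcal M_r)$ a closed semialgebraic set of dimension below $r$, whose preimage in $\mathcal M_r$ is null, so that two properties hold. The remainder $\mathcal Y_r$ is an $r$-dimensional manifold, and the fiber of $\mathcal M_r$ over each $\omega\in\mathcal Y_r$ has full measure in $\mathcal F_\omega$.

Over $\mathcal Y_r$, the restriction of $\operatorname{pr}$ to $\mathcal M_r$ is a submersion. Hence $J$ maps the tangent space of $\mathcal Y_r$ at $\omega$ onto the range of $A_\omega$. Let $E_\omega$ and $E'_\omega$ be orthonormal bases of these two spaces. The normal Jacobian of $\operatorname{pr}$ is

$$a_\omega\big/\big|\det(E_\omega'^\top J(B,\omega)E_\omega)\big|,$$

where $a_\omega$ is the product of the nonzero singular values of $A_\omega$. By the coarea formula, the integral over $\mathcal M$ equals

$$\sum_r\int_{\mathcal Y_r}a_\omega^{-1}\int_{\mathcal F_\omega}\Phi\,\big|\det(E_\omega'^\top J(B,\omega)E_\omega)\big|\,dB\,d\omega,$$

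with empty determinants equal to one. For fixed $\omega$, the determinant has the required form.

Finally, $\Psi(B,\omega)$ depends on $B$ only through the newly recorded products. So $\mathcal F_\omega$ is partitioned into the parallel affine spaces of the extended transcripts, and Fubini's theorem completes the step. All choices can be made semialgebraically in the data of $\mathcal F$ and of the query, so they are Borel in $\tau$. ∎

For $S\in\mathcal B$, let $\mathbb M_S(\mathcal E)$ be the expected number of transcripts in $\mathcal T_t(B)\cap\mathcal E$ when $B=S+G$. The Gaussian density of $B$ factors along $\Pi_\tau$ and $\Pi_\tau^\perp$. Its first factor $\pi_S(\tau)$ is constant on $\mathcal F_\tau$. Lemma 2 gives

$$\mathbb E\sum_{\tau\in\mathcal T_t(B)}\Phi(\tau,B)=\int\pi_S(\tau)\,\mathbb E\big[\Phi(\tau,\tilde B)\,|D_\tau(\tilde B)|\big]\,\nu_t(d\tau),\tag{9}$$

where $\tilde B$ is the point of $\mathcal F_\tau$ with $\Pi_\tau^\perp\tilde B=\Pi_\tau^\perp(S+G)$. For $W\in\mathcal B$, define

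$$\Lambda_W(\tau)=\frac{\pi_{S+W}(\tau)}{\pi_S(\tau)}=\exp\Big(m\langle\Pi_\tau W,B-S\rangle-\frac m2\|\Pi_\tau W\|^2\Big),\qquad B\in\mathcal F_\tau.$$

Direct multiplication shows that

$$\Lambda_W\Lambda_{W'}=\Lambda_{W+W'}\exp\big(m\langle\Pi_\tau W,\Pi_\tau W'\rangle\big).\tag{10}$$

From now on, $\lesssim$ denotes inequality up to a factor $n^{O(\ell T)}$. We call an event *negligible* if its probability is $\lesssim e^{-cm}$.

**Lemma 3 (Change of mean).** If $\|W\|$ and $\sum_j\operatorname{rank}W_j$ are bounded by a constant, then

$$\mathbb M_{S+W}\lesssim\Lambda_W\,\mathbb M_S\qquad\text{and}\qquad\int\Lambda_W\,d\mathbb M_S\lesssim1 .$$

*Proof.* A determinant has degree at most $r$ along a matrix direction of rank $r$. Hence $D_\tau$ has degree $O(\ell T)$ on every line parallel to $\Pi_\tau^\perp W$. Condition on the Gaussian components orthogonal to this direction, and apply (2) with a shift of size $O(\sqrt m)$.

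This shows that the values of $\mathbb E|D_\tau(\tilde B)|$ for the means $S$ and $S+W$ agree up to a factor $n^{O(\ell T)}$, in both directions. By (9), the same holds for the measures $\mathbb M_{S+W}$ and $\Lambda_W\mathbb M_S$. The total mass of the former is bounded by (8). ∎

### C. The effect of a single query

The next lemma uses the fact that (1) is linear in $w$ once the few multipliers are fixed.

**Lemma 4 (One query).** There is a constant $\sigma\in(0,\lambda]$ such that, for $2\le j\le T-1$ and $t<T$, the following event is negligible: some $\tau\in\mathcal T_t(B)$ with $s_{j-1},s_j,s_{j+1}\le\sigma$ has an extension in $\mathcal T_{t+1}(B)$ with $s_j>82\lambda$.

*Proof.* Condition on all $v_i$ with $i\ne j$, and write $v=v_j$. The mean of $B$ is $S+W(v)$, where $S$ is obtained by setting $v_j=0$. The nonzero blocks of $W(v)$ are $\lambda v_{j-1}v^\top$ and $\lambda vv_{j+1}^\top$.

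*Step 1: isolating one column.* Fix $\tau$ with $s_{j\pm1}\le\sigma$, and regard each layer as a subspace of the full space. Put

$$u_0=P_{j-1}^\perp v_{j-1}+P_{j+1}^\perp v_{j+1},\qquad u=u_0/\|u_0\|,\qquad\bar v=P_j^\perp v,$$

and let $\mathcal U$ be the range of $P_j^\perp$ in layer $j$. For $z\in\mathcal U$, let $\iota z\in\ker\Pi_\tau$ be the tuple whose symmetric matrix is $zu^\top+uz^\top$. The map $\iota$ is an isometry, and $\Pi_\tau^\perp W(v)=\iota(\lambda\|u_0\|\bar v)$. For the mean $S+W(v)$, the point $\tilde B$ in (9) can therefore be written as

$$\tilde B=B^0+\iota z,\qquad z=\zeta+\lambda\|u_0\|\bar v,\qquad\zeta\sim\mathcal N(0,I_{\mathcal U}/m),$$

where $B^0$ is independent of $\zeta$ and its law does not depend on $v$.

Fix $B^0$ as well. Call $(v,\zeta)$ *bad* if the next query has a regular solution for which some

$$y\in\operatorname{span}\{P_j^\perp(V_iw)_j:i\le\ell\}\quad\text{satisfies}\quad\|y\|=\sqrt\lambda,\quad|\langle\bar v,y\rangle|>9\lambda.\tag{11}$$

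Otherwise the query increases $s_j$ by at most $81\lambda$. Steps 2 and 3 show that, when $v$ is drawn from its prior independently of $\zeta$,

$$\mathbb P_{v,\zeta}(\text{bad})\le n^{O(\ell)}e^{-c_1m},\tag{12}$$

where $c_1>0$ depends only on $p$.

*Step 2: the pair $(z,y)$ lies near one of few subspaces.* Let

$$A(\mu)=M_0+\sum_i\mu_iM_i+\sum_iU_i\widehat{B^0}V_i.$$

At a regular solution, the matrix in (1) has corank at most $\ell$, because it arises from a nonsingular matrix by deleting $\ell$ rows and $\ell$ columns. It differs from $A(\mu)$ by rank at most $2\ell$. So $A(\mu)$ has corank at most $3\ell$.

Take a maximal nonsingular submatrix of $A(\mu)$. Let $X$ and $Y$ consist of the standard basis vectors of the omitted rows and columns, respectively. Then $A(\mu)+XY^\top$ is invertible, since its Schur complement is the identity. There are $n^{O(\ell)}$ possible pairs $(X,Y)$. The query gives

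$$(A(\mu)+XY^\top)w=-\sum_i\alpha_iU_iz+[\,b,\ U_1u,\dots,U_\ell u,\ X\,]\,\beta,$$

with $\alpha_i=\langle u,V_iw\rangle$ and a vector $\beta$ of length at most $5\ell$.

Invert by means of the adjugate, and absorb the determinant into the $\ell$ coefficients that define $y$ in (11). We obtain

$$y=R(\theta)z+R'(\theta)\beta ,$$

where $\theta\in\mathbb R^{3\ell}$ collects $\mu$, $\alpha$ and those coefficients. For each pair $(X,Y)$, the matrices $R,R'$ are polynomials in $\theta$ of degree $n^{O(1)}$ that do not depend on $(v,\zeta)$. Thus $(z,y)$ lies in the range of

$$\Gamma(\theta)=\begin{pmatrix}I&0\\R(\theta)&R'(\theta)\end{pmatrix}.$$

This range is a subspace of $\mathcal U\times\mathcal U$ of dimension at most $\dim\mathcal U+5\ell$.

Its orthogonal projector $Q(\theta)$ is the limit of $\Gamma(\Gamma^\top\Gamma+\eta^2I)^{-1}\Gamma^\top$ as $\eta\to0$. For $\eta\ne0$, the entries of this matrix lie in $[-1,1]$. They are rational functions of $(\theta,\eta)$ of degree $n^{O(1)}$, with a positive denominator. Their positions in a grid of mesh $\lambda/(4m)$ are determined by the signs of $n^{O(1)}$ polynomials in $3\ell+1$ variables.

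By (F3), only $n^{O(\ell)}$ patterns occur. Assign to each $\theta$ a pattern that occurs for arbitrarily small $\eta$, and keep one $\theta$ per pattern. This gives a set $\mathcal Q$ of $n^{O(\ell)}$ of the projectors, independent of $(v,\zeta)$, such that every $Q(\theta)$ is within $\lambda$ of a member of $\mathcal Q$.

*Step 3: a fixed subspace creates little overlap.* Write $Q\in\mathcal Q$ in blocks $Q_{11},Q_{12},Q_{21},Q_{22}$. We have

$$\mathbb E\|Q_{22}\bar v\|^2\le\operatorname{tr}Q_{22}/m,\qquad\mathbb E\|Q^\perp(\zeta,0)\|^2=\operatorname{tr}(I-Q_{11})/m.$$

The groups of $v$ are independent, and each ranges over a set of diameter $\sqrt{2/k}$. By (F2), the medians of these two norms are within $O(k^{-1/2})$ of their root mean squares. Hence, except with probability $n^{O(\ell)}e^{-c_1m}$, we have $\|\zeta\|\le2$ and, for all $Q\in\mathcal Q$,

$$\begin{gathered}|\langle\bar v,Q_{21}\zeta\rangle|\le\lambda,\qquad\|Q_{22}\bar v\|\le\sqrt{\operatorname{tr}Q_{22}/m}+\lambda,\\ \|Q^\perp(\zeta,0)\|\ge\sqrt{\operatorname{tr}(I-Q_{11})/m}-\lambda.\end{gathered}\tag{13}$$

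Assume these bounds. Take $y$ of norm $\sqrt\lambda$ in the span in (11), and let $Q\in\mathcal Q$ approximate its projector $Q(\theta)$. Since $\|z-\zeta\|\le2\lambda$ and $\|(z,y)\|\le3$,

$$\|Q^\perp(\zeta,y)\|\le5\lambda.\tag{14}$$

Hence $\|Q^\perp(\zeta,0)\|\le\sqrt\lambda+5\lambda$, and (13) gives $\operatorname{tr}(I-Q_{11})\le3\lambda m$. The dimension bound then yields

$$\operatorname{tr}Q_{22}=\operatorname{rank}Q-\operatorname{tr}Q_{11}\le5\ell+3\lambda m\le4\lambda m,$$

so $\|Q_{22}\bar v\|\le3\sqrt\lambda$. By (14), $y$ is within $5\lambda$ of $Q_{21}\zeta+Q_{22}y$. Therefore $|\langle\bar v,y\rangle|\le\lambda+3\lambda+5\lambda=9\lambda$, which proves (12).

*Step 4: accounting for earlier answers.* Let $\chi(\tau,v)$ be the indicator of $s_{j-1},s_j,s_{j+1}\le\sigma$. By (9), the event in the lemma has probability at most

$$\int\pi_S(\tau)\,\mathbb E_{B^0}\mathbb E_v\Big[\chi\,\Lambda_{W(v)}\,\mathbb E_\zeta\big[|D_\tau(B^0+\iota z)|\,1_{\text{bad}}\big]\Big]\,\nu_t(d\tau).$$

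The polynomial $z\mapsto D_\tau(B^0+\iota z)$ has degree at most $2\ell t$ on every line, and hence total degree at most $2\ell t$. By Cauchy–Schwarz and (2), the innermost expectation is

$$\lesssim\mathbb E_\zeta|D_\tau(B^0+\iota\zeta)|\cdot\mathbb P_\zeta(\text{bad})^{1/2}.$$

The first factor does not depend on $v$. Averaged over $B^0$, it turns $\pi_S\,\nu_t$ into $\mathbb M_S$. Apply Cauchy–Schwarz in $v$ together with (12), and then in $\tau$ together with (8). The probability is

$$\lesssim e^{-c_1m/2}\Big(\mathbb E_v\int\chi\,\Lambda_{W(v)}^2\,d\mathbb M_S\Big)^{1/2}.$$

When $\chi=1$, we have $\|\Pi_\tau W(v)\|^2\le\lambda^2(s_{j-1}+2s_j+s_{j+1})\le4\sigma$. By (10) and Lemma 3, the integral is $\lesssim e^{4\sigma m}$. Taking $\sigma=\min\{\lambda,c_1/8\}$ completes the proof. ∎

### D. Decay of small overlaps

Lemma 4 cannot be iterated by itself, since its conclusion is weaker than its hypothesis. The next lemma restores the hypothesis. It also explains the choice of $\lambda$: Lemma 1 needs $p\lambda^2\gg\log p$, while the argument below needs $p\lambda^3\ll1$.

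**Lemma 5 (Decay).** There is a constant integer $r$ such that, for $t\le T$ and $r+2\le j\le T-r-1$, the following event is negligible: some $\tau\in\mathcal T_t(B)$ has $s_j>\sigma$ and $s_i\le82\lambda$ for all $|i-j|\le r$.

*Proof.* Let $r\ge(48/\sigma^2)^2$ be even. For an integer interval $I=[i_1,i_2]\subseteq[j-r,j+r]$, put

$$\partial_I(s)=s_{i_1-1}+s_{i_1}+s_{i_2}+s_{i_2+1}.$$

We claim that, outside a negligible event, every transcript with $s_i\le82\lambda$ on $I$ satisfies

$$\sum_{i\in I}s_i^2\le2\,\partial_I(s)+\sigma^2/2.\tag{15}$$

The claim implies the lemma. Applied to the largest interval, it gives $\sum_{|i-j|\le r}s_i^2\le9$. On each side of $j$, one of the $r/2$ disjoint pairs of consecutive overlaps then has sum at most $6/\sqrt r$. Applying (15) with these pairs as the boundary gives $s_j^2\le24/\sqrt r+\sigma^2/2\le\sigma^2$.

To prove the claim, condition on the $v_i$ with $i\notin I$, and let $v=(v_i)_{i\in I}$. Write the mean of $B$ as $S+W(v)$, where $W(v)$ has blocks $\lambda v_iv_{i+1}^\top$ for $i_1-1\le i\le i_2$.

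For $i_1-1\le i\le i_2+1$, express $P_iv_i$ in the Gram–Schmidt basis determined by $\tau$. This identifies it with a point of the unit ball of $\mathbb R^{\ell t}$. Partition that ball into cells of diameter $\eta$, a small constant chosen below. There are $e^{O(\ell T)}$ tuples of cells. It therefore suffices to treat one tuple that contains a configuration contradicting the claim.

Let $\bar s_i$ be the overlaps of that configuration. Let $\chi(\tau,v)$ indicate membership in the tuple of cells, and put

$$Z(\tau)=\mathbb E_v[\chi\,\Lambda_{W(v)}].$$

By Lemma 3 and Cauchy–Schwarz,

$$\mathbb P\big(\chi(\tau,v)=1\text{ for some }\tau\in\mathcal T_t(B)\big)\lesssim\int Z\,d\mathbb M_S\lesssim\Big(\int Z^2\,d\mathbb M_S\Big)^{1/2}.\tag{16}$$

Let $v'$ be a second copy of $v$, with $v'_i=v_i$ outside $I$, and write $\chi'=\chi(\tau,v')$. Define

$$\rho_i=\langle v_i,v_i'\rangle,\qquad\hat\rho_i=\langle P_iv_i,P_iv_i'\rangle.$$

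If $\chi\chi'=1$, then $|\hat\rho_i-\bar s_i|\le2\eta$. Suppose that $Z(\tau)>0$, and draw $v,v'$ independently from the law with density $\chi\Lambda_{W(v)}/Z$ relative to the prior. Then

$$\mathbb E\rho_i=\|\mathbb Ev_i\|^2\ge\|P_i\mathbb Ev_i\|^2=\mathbb E\hat\rho_i\ge\bar s_i-2\eta.$$

Put $\kappa=m\lambda^2$. Jensen's inequality, rewritten in terms of the prior, gives

$$Z^2\,e^{\kappa\sum_I\bar s_i^2-O(r\eta)\kappa}\le\mathbb E_{v,v'}\Big[\chi\chi'\,\Lambda_{W(v)}\Lambda_{W(v')}\,e^{\kappa\sum_I\bar s_i\rho_i}\Big].\tag{17}$$

To apply (10), we compute

$$m\langle\Pi_\tau W(v),\Pi_\tau W(v')\rangle=\kappa\sum_{i=i_1-1}^{i_2}\big(\rho_i\hat\rho_{i+1}+\hat\rho_i\rho_{i+1}-\hat\rho_i\hat\rho_{i+1}\big).$$

Let $\chi\chi'=1$. Each term with $i,i+1\in I$ is at most $\rho_i\bar s_{i+1}+\bar s_i\rho_{i+1}+O(\eta)$. Each of the two boundary terms is at most $\bar s_i+\bar s_{i+1}+O(\eta)$, since $|\rho_i|\le1$ and $|\rho_{i+1}-\hat\rho_{i+1}|\le1$. These bounds no longer depend on $\tau$. Integrating (17) and applying Lemma 3 to $W(v)+W(v')$ gives

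$$\int Z^2\,d\mathbb M_S\lesssim e^{-\kappa\sum_I\bar s_i^2+\kappa\partial_I(\bar s)+O(r\eta)\kappa}\prod_{i\in I}\mathbb E\,e^{\kappa\vartheta_i\rho_i},\tag{18}$$

where $\vartheta_i$ is the sum of the $\bar s_{i'}$ over $i'\in I$ with $|i'-i|\le1$.

Under the prior, $k\rho_i$ is a centered $\mathrm{Binomial}(k,1/p)$ variable. Thus

$$\log\mathbb Ee^{xk\rho_i}\le\tfrac kp(e^x-1-x)\le\tfrac kpx^2\qquad\text{for }0\le x\le1.$$

Here $x=p\lambda^2\vartheta_i\le246\,p\lambda^3=246\,p^{-1/5}\le1$. The logarithm of the product in (18) is therefore at most

$$m\lambda^4\sum_I\vartheta_i^2\le9\lambda^2\kappa\sum_I\bar s_i^2\le\frac\kappa2\sum_I\bar s_i^2.$$

Since $\bar s$ violates (15), the right side of (18) is at most $\exp(-\kappa\sigma^2/4+O(r\eta)\kappa)$. For a sufficiently small constant $\eta$, (16) proves the claim. ∎

### E. Worst-case complexity

We can now state the main result.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $h$ satisfy Assumption 1, let $N=L\Delta/\varepsilon^2\ge C$, and let $\ell\ge1$ and $n\ge2$ satisfy

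$$n\ge C\,\ell N^2\log n .$$

Then there are a vector $a$ and a distribution over matrices $H$, each defining an instance of (P), such that the following holds. Every randomized method that makes at most $cN$ queries of width $\ell$ outputs an $\varepsilon$-stationary point with probability at most $e^{-cn/N}$, however the oracle selects its answers.

*Proof.* We have $L_0\Delta_0/\varepsilon_0^2=C_0T$ with $C_0=3200p^3/\lambda^2$. Take $T=\lfloor N/C_0\rfloor$ and $k=\lfloor n/(pT)\rfloor$. For large $C$, condition (3) holds and $\varepsilon_0\ge L_0$. The remaining $n-Tm$ coordinates do not enter $f$ and can be ignored.

Put $\alpha=\varepsilon L_0/(\varepsilon_0L)\le\varepsilon/L$ and $\beta=\alpha^2L/L_0$. The function $t\mapsto h(\alpha t)/\beta$ satisfies the normalized assumptions of §III-A. Build (4) with this function, and pass to $x\mapsto\beta\varphi(x/\alpha)$. This restores $h$ and turns $(L_0,\varepsilon_0)$ into $(L,\varepsilon)$. The gap becomes at most $\beta\Delta_0=C_0T\varepsilon^2/L\le\Delta$. Queries are preserved by this scaling, so we may work in normalized units.

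Fix the seed, and suppose that the method makes $K\le cN$ queries and outputs $x$. Append the query $w=x$, $\mu=0$, with $V_1=I$ and all $U_i=0$, and answer it by its regular solution. Afterwards $P_jx_j=x_j$ for every $j$.

Exclude the events of Lemmas 4 and 5 for all $j$ and $t$. For large $C$, their total probability is at most

$$2T^2n^{O(\ell T)}e^{-cm}\le\tfrac12e^{-c'n/N}$$

with an absolute constant $c'>0$. We show by induction that, after $t$ queries,

$$s_j\le\sigma\qquad\text{whenever}\quad2+t(r+1)\le j\le T-1-t(r+1).\tag{19}$$

All overlaps vanish at $t=0$. If (19) holds at time $t$, Lemma 4 shows that after the next query $s_j\le82\lambda$ on this interval, except possibly at its two endpoints. Lemma 5 then gives (19) at time $t+1$.

For small $c$, the interval in (19) is nonempty at $t=K+1$. For any $j$ in it,

$$\langle v_j,x_j\rangle=\langle P_jv_j,x_j\rangle\le\sqrt\sigma\,\|x_j\|\le\|x_j\|/4.$$

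On the event of Lemma 1, the output is therefore not $\varepsilon_0$-stationary. Take the law of $H$ conditioned on that event as the hard distribution. Conditioning at most doubles the probability of the excluded events. Averaging over the seed completes the proof. ∎

## IV. Applications

Throughout this section, $N$, $\ell$ and $n$ are as in Theorem 1, and a method is required to succeed with probability at least $1/2$ on every instance.

### Box constraints

**Corollary 1.** Let $\varepsilon/L\le\bar u\le+\infty$. The number of queries of width $\ell$ needed to achieve $\|R_{1/L}(x)\|\le\varepsilon$ for quadratic programs (P) over $[0,\bar u]^n$ is $\Theta(L\Delta/\varepsilon^2)$.

*Proof.* Apply Theorem 1 to the indicator of $[0,\bar u]$. FBS gives the upper bound. ∎

A quadratic has a constant Hessian, so no assumption on higher derivatives can improve this rate. In particular, a dimension-free budget of $O(\delta^{-3/2})$ subproblems cannot guarantee a residual of smaller order than $\delta^{3/4}$. This is the exponent that appears in the multiplier tolerance of [13].

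The corollary also limits what can be gained by keeping constraints in the subproblem. For fixed $N$, a method may enforce $cn/(N^2\log n)$ bounds exactly and solve the resulting nonconvex subproblem globally. It still needs as many iterations as FBS, up to a constant factor.

### Augmented Lagrangian inner problems

**Corollary 2.** Let $\varrho\ge2L$ and $\varphi(x)=f(x)+\frac\varrho2\operatorname{dist}(x,\mathbb R^n_+)^2$, with $f$ quadratic as in (P). Finding $x$ with $\|\nabla\varphi(x)\|\le\varepsilon$ takes $\Omega(L\Delta/\varepsilon^2)$ queries, even if they use the generalized Hessians of $\varphi$.

*Proof.* The function $h(t)=\frac\varrho2t_-^2$ satisfies Assumption 1. Each generalized Hessian is $H$ plus a known diagonal matrix, which can be absorbed into $M_0$. ∎

### $\ell_1$-regularization

An $\ell_1$-regularized quadratic that is bounded below is convex. Here we therefore allow a smooth term with a Lipschitz Hessian.

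**Corollary 3.** Let $L_2>0$ and $\varrho\ge8L^2/L_2$. Consider costs $\tilde f+\varrho\|\cdot\|_1$ with initial gap at most $\Delta$, where $\nabla\tilde f$ is $9L$-Lipschitz and $\nabla^2\tilde f$ is $L_2$-Lipschitz. Reducing the residual with step size $1/(9L)$ to $\varepsilon$ takes $\Omega(L\Delta/\varepsilon^2)$ oracle calls. A call may evaluate $\tilde f$ and $\nabla\tilde f$, or solve (1) with Hessians of $\tilde f$ at points chosen by the method.

*Proof.* Let $\phi\in\mathcal C^2(\mathbb R)$ vanish on $[0,\infty)$ and satisfy $\phi''(t)=\min\{L_2t_-,8L\}$. Put $h(t)=2\varrho t_-+\phi(t)$ and $t_0=8L/L_2$.

For $-2t_0\le t<0$, we have $h(t)\ge2\varrho|t|\ge Lt^2$. For $t\le-2t_0$, we have $h(t)\ge4L(|t|-t_0)^2\ge Lt^2$. Hence Assumption 1 holds.

The cost in (P) equals $\tilde f+\varrho\|\cdot\|_1$ with

$$\tilde f(x)=f(x)-\varrho\mathbf 1^\top x+\sum_i\phi(x_i).$$

This function has the stated smoothness and differs from $f$ by a known function, so each call is simulated by one query. A point with residual at most $\varepsilon$ is $\varepsilon$-stationary, and Theorem 1 applies. ∎

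## V. Conclusion

We showed that $\Theta(L\Delta/\varepsilon^2)$ is the worst-case complexity of nonconvex bound-constrained optimization for methods that access the Hessian through regular solutions of Newton, eigenvalue and TR subproblems. The lower bound holds for quadratic costs and tolerates randomization, exact arithmetic and many solves per iteration. The forward-backward step in PANTR thus already secures the best possible dimension-free guarantee in this model.

The result concerns the worst case, and its constants are far from practical, so it does not conflict with the speedups observed in [3]. It does not cover methods that read all entries of the Hessian, or that solve convexified quadratic subproblems with all bounds retained. Whether the latter can improve on FBS remains open, as does the smallest dimension in which the lower bound holds.
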